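# The Price of Order-Optimal Verification: Token-Level Comparison, a Linear Temperature Law, and Blockwise Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Longest-prefix (LP) verification, implemented by greedy block verification, makes the accepted length of one draft–verify round stochastically maximal. We determine what this is worth over a whole generation, for exact decoders with one autoregressive draft per round.

First, LP incurs at most twice the expected rejections of token-level speculative decoding, and the factor 2 is sharp. Second, consider temperature-scaled proposals and targets whose log-probabilities have bounded range and variance bounded below at every prefix. Near $\tau=1$, LP rejects at rate $\Theta(|\tau-1|)$, *uniformly in the block size $K$*, whereas ordinary block verification has rate $O(|\tau-1|/\sqrt K+(\tau-1)^2)$. The worst-case ratio of expected target calls between LP and the best exact decoder is $\Theta(\sqrt K)$.

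Third, order-optimality itself causes a loss. On an explicit temperature pair, with blocks covering the horizon, all decoders whose rounds are order-optimal given the transcript share one rejection law, which we compute. For horizon $K$ and any pair whose one-step log-likelihood ratios have range at most $K^{-1/2}$, requiring only the first round to be within $\eta$ of optimal makes the least expected number of calls $\Theta(1+\Delta\log\min\{K,1/\eta\})$. Here $\Delta$ is the total-variation distance between the path laws.

## 1 Introduction

A draft–verify decoder proposes a block of tokens from a cheap model and uses one call to the target model to decide how many to keep [2, 3]. The manuscript [1] studies three aspects of this procedure. It compares token-level speculative decoding (SD) with other token-level rules. It shows that temperature-scaled proposals make SD reject at a rate linear in $|\tau-1|$. It then shows that longest-prefix verification maximizes the accepted length of a block in the stochastic order, and recommends that verifier.

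These results leave open whether an order-optimal verifier improves the linear temperature law. One would expect it to. Small errors cancel along a path, so the first LP round accepts on the order of $(\tau-1)^{-2}$ tokens of a long block, against $|\tau-1|^{-1}$ for SD. We show that later rounds give this gain back. After a maximal coupling fails, the output is confined to paths that the target favors over the proposal. It starts next to the boundary of that set, and the next draft soon leaves it.

**Contributions.**

1. *Token-level comparison.* For every pair of models, LP has at most twice the expected rejections of SD. On a three-token Markov example with long blocks, it needs almost twice as many calls (Theorem 3.1).
2. *A linear law for every block size.* Suppose that at every prefix the log-likelihood ratio has range at most $\varepsilon\le1$ and the squared Hellinger distance is at least $h$. Then LP rejects at rate $\Omega(h/\varepsilon)$ for all block sizes and horizons (Theorem 4.1). This is our main result. Corollary 4.4 specializes it to temperature scaling.
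3. *Lower bounds beyond LP.* For one temperature family and blocks covering the horizon, we find the exact rejection law of every decoder with order-optimal rounds (Theorem 5.1). The worst-case loss of LP is $\Theta(\sqrt K)$ (Corollary 5.3). For horizon $K$ and $\varepsilon\le K^{-1/2}$, we determine up to constants the cost of one nearly optimal round (Theorem 5.4).

Sun et al. [4] introduced the greedy verifier and observed experimentally that it lies between SD and their ordinary block verifier. We know of no published bound on its cumulative cost.

**Notation.** The horizon is $T$, the block size is $K$, and the alphabet is finite. Proposal and target conditionals are $p_n,q_n$, with path laws $P,Q$. For a string $y$, $P(y)$ is the probability that the continuation of the current prefix begins with $y$, and $P^{(j)}$ is the law of the next $j$ tokens. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. Logarithms are natural.

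## 2 Preliminaries: Rounds, residual targets, and close pairs

### 2.1 Decoders and order-optimal rounds

A round that starts with $s$ committed tokens has *window* $(s,e]$, where $e=\min\{s+K,T\}$. It draws a new draft $Y_{s+1:e}\sim P(\cdot\mid X_{1:s})$ and commits its first $A$ tokens. If $A<e-s$, the round ends in a *rejection* and commits one more token, the *correction*. A decoder may use arbitrary memory and knowledge of both models. It is *exact* if its output $X_{1:T}$ has law $Q$.

Let $N$ count rejections and let $C$ count rounds, that is, target calls. Then
$$\max\{N,\lceil T/K\rceil\}\le C\le N+\lceil T/K\rceil .$$
Every position receives a proposal; bonus tokens are treated in Remark 4.5. SD satisfies $\mathbb E N^{\rm SD}=\sum_n\mathbb E_Q\mathrm{TV}(p_n,q_n)$ [6, 1].

The *transcript* consists of the committed tokens, the round boundaries and the rejection positions. The *target of a round* is the conditional law $R$ of the remaining output given the transcript at its start. The probability that the round accepts a string beginning with $y$ is at most $\min\{P(y),R(y)\}$. Hence
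$$\mathbb P(A\ge j\mid\text{transcript})\le1-\mathrm{TV}(P^{(j)},R^{(j)}),\qquad 1\le j\le e-s. \tag{2.1}$$
The round is *order-optimal* if equality holds for all $j$. This is the property of LP used in [1, Theorem 5.1].

### 2.2 The LP decoder

The next construction is standard [4, 5].

**Lemma 2.1 (Realizing acceptance masses).** *Let $a$ be a function on strings in the window with $a(\emptyset)=1$, $0\le a\le\min\{P,R\}$, and $c(y):=a(y)-\sum_va(yv)\ge0$ for strings shorter than the window. Put $b=R-a$ and*
$$R'_n(v\mid y)\propto b(yv)\quad(n\le e),\qquad R'_n=R_n\quad(n>e).$$
*Some verifier accepts each prefix $y$ with probability $a(y)$ and produces output of law $R$, provided the correction and all later tokens follow $R'$.*

*Proof.* Grow the accepted string by moving from $y$ to $yv$ with probability $a(yv)/a(y)$, and reject with probability $c(y)/a(y)$. Since $b(y)+c(y)=\sum_vb(yv)$, induction on length shows that $b(y)$ is the probability that the output begins with $y$ and has already been corrected. The output therefore has law $a+b=R$.

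The same argument with $P-a$ extends the accepted string to a draft of law $P$. The verifier samples $A$ from its conditional law given that draft. ∎

The *LP decoder* uses $a=\min\{P,R\}$ in every round and passes $R'$ to the next round. This is greedy block verification with distribution modification [4, Appendix C]. By backward induction, the law passed to a round is indeed its target. Thus LP is exact and all its rounds are order-optimal.

Index the rounds by $i$, with windows $(s_i,e_i]$ and targets $R^i$. Along any path, put
$$\ell_i(n)=R^i(x_{s_i+1:n})/P(x_{s_i+1:n}).$$
For $s_i<n\le e_i$, Lemma 2.1 gives
$$\mathbb P(\text{round $i$ accepts position }n\mid\text{its initial transcript},\,X_{1:n})=\min\{1,1/\ell_i(n)\}. \tag{2.2}$$

Every target has the threshold form
$$R^i_n=\frac{(q_n-\theta_{i,n}p_n)_+}{Z_n(\theta_{i,n})},\qquad Z_n(\theta)=\sum_v\big(q_n(v)-\theta p_n(v)\big)_+\ge1-\theta .$$
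Indeed, $\theta_{1,n}=0$, and $\theta_{i+1,n}=0$ for $n>e_i$. For $n\le e_i$ we have $R^{i+1}_n\propto(\ell_i(n-1)R^i_n-p_n)_+$, so
$$\theta_{i+1,n}=\theta_{i,n}+\frac{Z_n(\theta_{i,n})}{\ell_i(n-1)},\qquad\text{with }1/\infty=0. \tag{2.3}$$
The same threshold describes the correction of round $i$ at position $n$.

### 2.3 Close pairs

A pair is *$\varepsilon$-close* if, at every prefix, $p_n$ and $q_n$ have the same support and the ratio $r_n=q_n/p_n$ satisfies $\max r_n/\min r_n\le e^\varepsilon$ on it. In particular, $e^{-\varepsilon}\le r_n\le e^\varepsilon$.

Put $h_n=1-\sum_v\sqrt{p_n(v)q_n(v)}$. Both relative entropies between $p_n$ and $q_n$ lie in $[2h_n,\varepsilon^2/8]$, by $\log x\le x-1$ and Hoeffding's lemma. Since $\chi^2$-divergence dominates relative entropy,
$$-\mathbb E_{p_n}\log r_n\ge2h_n,\qquad\mathbb E_{p_n}(r_n-1)^2\ge2h_n,\qquad\mathbb E_{p_n}[1/r_n]\ge1+2h_n. \tag{2.4}$$
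Starting from any prefix, let $L_j$ be the product of the next $j$ ratios, and let $L_j^*=\max_{0\le t\le j}L_t$. The increments of $\log L$ have conditional variance at most $\varepsilon^2/4$. Doob's inequality therefore gives, under either $P$ or $Q$,
$$\mathbb E\max_{t\le j}|\log L_t|\le j\varepsilon^2/8+\varepsilon\sqrt j. \tag{2.5}$$

## 3 Token-level comparison: a sharp factor of two

**Theorem 3.1 (LP against SD).** *For all models and all $K,T$,*
$$\mathbb EN^{\rm LP}\le2\sum_{n=1}^T\mathbb E_Q\mathrm{TV}(p_n,q_n)=2\,\mathbb EN^{\rm SD}.$$
*For every $c<2$ there is a Markov pair on three tokens such that, for all large $T$ and $K\ge T$, both $\mathbb EN^{\rm LP}>c\,\mathbb EN^{\rm SD}$ and $\mathbb EC^{\rm LP}>c\,\mathbb EC^{\rm SD}$.*

*Proof.* **Step 1 (One hidden state).** Fix the output prefix before position $n$, and write $p=p_n$, $q=q_n$. Condition also on the earlier round boundaries and rejections. These determine the round $i$ that will commit position $n$. Put $\ell=\ell_i(n-1)$, and let $\beta$ be the conditional probability of a rejection at $n$. The next token has law
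$$\mu(v)=\frac{\min\{p(v),\ell R^i_n(v)\}}{\min\{1,\ell\}}+\beta R'_n(v).$$
On the support of $R'_n$, the first term is at least $p(v)$. Thus $\beta\le\mathrm{TV}(\mu,p)$. By the threshold form, $\mu/p$ is a nondecreasing function of $q/p$ on the support of $p$.

**Step 2 (One test for all states).** Let $f$ be the randomized threshold test in $q/p$ with $\mathbb E_pf=1/2$, taking $f=1$ where $p=0$. By Step 1 and the Neyman–Pearson lemma, $f$ maximizes $\mathbb E_\mu f$ among $[0,1]$-valued functions of $p$-mean $1/2$.

Compare it with $\frac12(\mathbf 1_B+1-p(B))$, where $B=\{\mu>p\}$. This gives
$$\beta\le\mathrm{TV}(\mu,p)\le2\mathbb E_\mu f-1.$$
By exactness, $\mu$ averages to $q$ over the hidden states. So $\beta$ averages to at most $2(\mathbb E_qf-\mathbb E_pf)\le2\mathrm{TV}(p,q)$. Sum over $n$.

**Step 3 (Sharpness).** Fix $\gamma\in(0,1)$ and use tokens $0,1,2$. At the start and after each token $1$, let
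$$q=(1,0,0),\qquad p=(1,0,\gamma)/(1+\gamma).$$
Otherwise, let
$$q=(1-\gamma^2,\gamma^2,0),\qquad p=(1-\gamma^2,0,\gamma^2).$$
Take $K\ge T$. Token $1$ is never drafted, so each occurrence is a correction. It makes all earlier ratios $\ell_i$ infinite, and by (2.3) the decoder then restarts with target $Q$. The run is thus an initial segment of a sequence of independent, identically distributed cycles, each ending with a $1$. SD has $1+\gamma/(1+\gamma)$ expected rejections per cycle.

Consider the first LP round of a cycle. If it rejects immediately, its correction is $0$. If it rejects after $y=0^j$ with $j\ge1$, then $Q(y)=(1+\gamma)P(y)$, and
$$b(y0)=\gamma(1-\gamma^2)P(y),\qquad b(y1)=(1+\gamma)\gamma^2P(y).$$
The correction is then $0$ with probability $1-\gamma$. Whenever it is $0$, ending the cycle takes another rejection. So LP has at least $2-\gamma$ expected rejections per cycle.

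By the renewal–reward theorem, the limiting ratio as $T\to\infty$ is at least $(2-\gamma)/(1+\gamma)$. Calls and rejections differ by at most one. Take $\gamma$ small. ∎

Theorem 3.1 shows that domination within a round does not imply even weak domination over a generation. The order-optimal verifier can nearly double the cost of the method it is meant to improve.

## 4 Temperature sensitivity: a linear law for every block size

### 4.1 A uniform lower bound on rejections

**Theorem 4.1 (Linear rejection law).** *Let the pair be $\varepsilon$-close, with $\varepsilon>0$.*

*(a) If $K\ge T$, then $\mathbb EN^{\rm LP}\ge\big(\sum_n\mathbb E_Qh_n-1\big)/\varepsilon$.*

*(b) If $\varepsilon\le1$ and $h_n\ge h>0$ at every prefix, then for all $K$ and $T$,*
$$\mathbb EN^{\rm LP}\gtrsim hT/\varepsilon .$$

*Proof.* Call round $i$ *fresh* if $i=1$ or $s_i\ge e_{i-1}$, and *stale* otherwise. Fresh rounds have target $Q$ and pairwise disjoint windows. Every stale round follows a rejection, so there are at most $N$ of them.

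A stale round inherits a constraint that its draft is about to violate. The difficulty in (b) is that this constraint loosens whenever an earlier window ends. We charge those events to fresh rounds, and show that fresh rounds themselves cause many rejections.

**Step 1 (Floors).** Fix a round $i$ and a continuation of its committed prefix. Write $r_n$ for the ratio at the $n$th token of this path. Call the path *alive at $n$* if $\ell_i(n)>0$. Define the *floor*
$$u_i(n)=\theta_{i,n}/r_n$$
for $s_i<n\le e_i$ when the path is alive at $n-1$, and also for $n=s_i$ when the round is stale. The path stays alive until the floor is at least $1$. Always $u_i(n)<e^\varepsilon$, because $\theta_{i,n}<\max r_n$.

A rejection of round $i-1$ at position $n$ is possible only if $\ell_{i-1}(n-1)R^{i-1}_n(v)<p_n(v)$ for some $v$. By (2.3), this says that $\theta_{i,n}>\min r_n$. Hence every stale round starts with
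$$e^{-\varepsilon}<u_i(s_i)<1. \tag{4.1}$$

Suppose the path is alive at $n$. For $j<i$ with $e_j\ge n$, equation (2.3) gives
$$\ell_j(n)=\frac{r_n-\theta_{j,n}}{\theta_{j+1,n}-\theta_{j,n}}>1 .$$
The earliest round whose window contains $n$ has threshold zero there. Telescoping yields
$$1-u_i(n)=\prod_{j<i:\ e_j\ge n}\big(1-1/\ell_j(n)\big). \tag{4.2}$$

For $n<T$, at most one window ends at $n$. If it belongs to a round $j$ that ended in a rejection, put $M_n=(1-1/\ell_j(n))^{-1}$. Otherwise put $M_n=1$. For $j<i$ with $e_j>n$, equation (2.3) and $Z(\theta)\ge1-\theta$ give
$$1-\theta_{j+1,n+1}\le(1-\theta_{j,n+1})\big(1-1/\ell_j(n)\big).$$
Iterating and comparing with (4.2), we obtain, for a stale round on a path alive at $n\in[s_i,e_i)$,
$$1-\theta_{i,n+1}\le M_n\big(1-u_i(n)\big). \tag{4.3}$$

**Step 2 (Inside a fresh window).** Let $(s,s+k]$ be the window of a fresh round, and let a stale round start at $t\in(s,s+k)$. No window ends in $(s,s+k)$. By (4.3), its floor satisfies $u(n+1)\ge u(n)/r_{n+1}$ for $t\le n<s+k$, as long as the path is alive.

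Let $L$ be the likelihood ratio along its draft, and put $\kappa=\min\{j:L_j\le e^{-\varepsilon}\}$. By (4.1), the round can accept a position $t+j\le s+k$ only if $j<\kappa$. Up to time $\kappa$ we have $\log L\ge-2\varepsilon$. Optional stopping and (2.4) give
$$\mathbb E_P\sum_{j\le\kappa\wedge k'}h_{t+j}\le\varepsilon\qquad\text{for every }k'\le T-t. \tag{4.4}$$

This proves (a). Charge $h_n$ to the round that commits position $n$. When $K\ge T$, each round after the first receives at most $\varepsilon$ in conditional expectation. The first receives
$$\sum_n\mathbb E_P[\min\{1,L_{n-1}\}h_n]\le\sum_n\mathbb E_P[\sqrt{L_{n-1}}\,h_n]=1-\mathbb E_P\sqrt{L_T}\le1.$$
Thus $\sum_n\mathbb E_Qh_n\le1+\varepsilon\,\mathbb EN$.

Assume the hypotheses of (b) from now on. Extend the conditionals past $T$ in any way that preserves them, so that (4.4) holds for all $k'$.

**Step 3 (Fresh windows cause rejections).** We use two estimates.

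**Lemma 4.2 (Survival and separation).** *Put $z_k=\min\{1,\max\{\varepsilon,\sqrt{hk}\}\}$. From every prefix,*
$$\mathbb E_P[\kappa\wedge k]\lesssim\min\{k,\varepsilon z_k/h\},\qquad\mathrm{TV}(P^{(k)},Q^{(k)})\gtrsim\min\{1,hk\}/z_k.$$

*Proof of the lemma.* First suppose $hk\le1$. Then $z=z_k$ satisfies $\varepsilon\le z\le1$ and $hk\le z^2$.

Let $\nu$ be the first exit time of $L$ from $(e^{-\varepsilon},1+z)$, capped at $k$. The stopped $P$-martingale $L-e^{-2\varepsilon}$ starts below $2\varepsilon$ and stays in $[0,7z]$. Its second moment at $\nu$ is at most $14\varepsilon z$, and by (2.4) it is at least $2e^{-2}h\,\mathbb E\nu$. An upper exit has probability at most $2\varepsilon/z$. Hence
$$\mathbb E[\kappa\wedge k]\le\mathbb E\nu+2k\varepsilon/z\lesssim\varepsilon z/h.$$

Next, let $\nu$ be the first time $|L-1|\ge z/2$, capped at $k$. Then $|L_\nu-1|\le4z$, and
$$\mathbb E(L_\nu-1)^2\ge\max\Big\{\frac{z^2}4\,\mathbb P(\nu<k),\ \frac{hk}2\,\mathbb P(\nu=k)\Big\}\ge\frac{hk}8 .$$
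So $2\mathrm{TV}(P^{(k)},Q^{(k)})\ge\mathbb E|L_\nu-1|\ge hk/(32z)$.

If $hk>1$, the first estimate follows from (4.4). The second follows from the case $k=\lfloor1/h\rfloor$, because total variation increases with length. ∎

Condition on the start of a fresh round with a window of length $k$, and let $N'$ count the rejections in that window. The expected number of its positions that the fresh round does not accept is
$$\sum_{j\le k}\mathrm{TV}(P^{(j)},Q^{(j)})\gtrsim k\min\{1,hk\}/z_k .$$
Each such position is a correction or is accepted by a round following one. By Step 2, a correction and the next round's accepted tokens together cover at most $\kappa\wedge k$ positions of the window. Therefore
$$\min\{k,\varepsilon z_k/h\}\ \mathbb EN'\gtrsim k\min\{1,hk\}/z_k.$$
In each of the ranges $hk\le\varepsilon^2$, $\varepsilon^2<hk\le1$ and $hk>1$, this gives $\mathbb EN'\gtrsim hk/\varepsilon$.

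Let $F$ be the expected total length of the fresh windows. Since these are disjoint,
$$F\lesssim(\varepsilon/h)\,\mathbb EN. \tag{4.5}$$

**Step 4 (Paying for windows that end).** Condition on the start of a round $j$ with $e_j=t<T$, and write $\ell=\ell_j(t)$ along the output. By (2.2),
$$\mathbb E[M_t-1]=\mathbb E\Big[\Big(1-\frac1\ell\Big)\frac1{\ell-1};\ \ell>1\Big]=\mathbb E[1/\ell;\ \ell>1].$$
This is at most the probability that round $j$ accepts its entire draft. In that event a fresh window of length $k(t)=\min\{K,T-t\}$ follows. Summing over rounds,
$$\sum_{0<t<T}k(t)\,\mathbb E[M_t-1]\le F. \tag{4.6}$$

**Step 5 (A stick-breaking bound).** Put $w_i(n)=u_i(n)+(1-u_i(n))/\ell_i(n)$. We claim that for every $n$,
$$\mathbb P\big(\text{position $n$ is accepted by a round $i$ with }w_i(n)\le\tfrac12\big)\le\tfrac12. \tag{4.7}$$

Condition on $X_{1:n}$ and on the initial transcript of a round $i$ whose window contains $n$. Abbreviate $u_i(n),w_i(n),\ell_i(n)$ to $u,w,\ell$. We show, by backward induction on $s_i$, that the event has conditional probability at most $(\frac12-u)_+/(1-u)$.

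If round $i$ rejects before $n$, then $u_{i+1}(n)=w$ by (4.2). So the probability is zero when $w>\frac12$. When $w\le\frac12$, we have $\ell>1$, and (2.2) bounds the probability by
$$\frac1\ell+\Big(1-\frac1\ell\Big)\frac{\frac12-w}{1-w}=\frac{w-u}{1-u}+\frac{\frac12-w}{1-u}=\frac{\frac12-u}{1-u}.$$
The first round whose window contains $n$ has $u=0$, which proves (4.7).

**Step 6 (A supermartingale for stale rounds).** Condition on the start of a stale round with window $(s,e]$, drop its index, and evaluate all quantities along its draft. Put $\Pi_n=\prod_{t=s}^nM_t$, with $\Pi_{s-1}=1$. Let $\zeta$ be the first $n\ge s$ at which the path is not alive, or $n=e$, or $\Pi_n>2$. For $s\le n\le\zeta$, define
$$U_n=\frac{1-u(n)+2\varepsilon}{\Pi_{n-1}}.$$
Then $U_n\ge0$, since $u(n)<e^\varepsilon\le1+2\varepsilon$. Also $U_s\le3\varepsilon$ by (4.1). For $n<\zeta$, equations (2.4) and (4.3) give
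$$\mathbb E_{p_{n+1}}U_{n+1}\le\frac{M_n(1-u(n))-2h\theta_{n+1}+2\varepsilon}{\Pi_n}\le U_n-h\theta_{n+1}. \tag{4.8}$$

Consider the accepted positions $n\le\zeta$ with $w(n)>\frac12$. Each is of one of two types.

*Type 1: $u(n)\ge\frac14$.* Then $\theta_n=u(n)r_n\ge\frac1{12}$. By (4.8), the expected number of these positions is at most $36\varepsilon/h$.

*Type 2: $u(n)<\frac14$ and $\ell(n)<4$.* Let $\nu$ be the first $n\le\zeta$ at which the draft satisfies these two inequalities, with $\nu=\infty$ if there is none. When $\nu$ is finite, $U_\nu\ge\frac38$. Hence $\mathbb P(\nu<\infty)\le8\varepsilon$.

To bound the time accepted after $\nu$, put $\tilde r=R_n/p_n=(r-\theta)_+/Z$. The quotient $\tilde r/r$ is nondecreasing in $r$, and both ratios have mean one. So $\tilde r-r$ is nonpositive below some $r_0>0$ and nonnegative above it. By concavity,
$$\sqrt{\tilde r}-\sqrt r\le\frac{\tilde r-r}{2\sqrt r}\le\frac{\tilde r-r}{2\sqrt{r_0}}.$$
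Taking means gives $\mathbb E_{p_n}\sqrt{\tilde r}\le1-h$. The expected number of accepted positions $n\ge\nu$ is therefore
$$\sum_n\mathbb E_P[\min\{1,\ell(n)\};\ \nu\le n]\le\sum_n\mathbb E_P[\sqrt{\ell(n)};\ \nu\le n]\le8\varepsilon\cdot\frac2h.$$

Together, the two types contribute at most $52\varepsilon/h$ per stale round.

**Step 7 (Counting positions).** Suppose a stale round $i$ accepts a position beyond its $\zeta$. Then $\zeta<s_{i+1}$, its draft agrees with the output through $\zeta$, and $\Pi_\zeta>2$. Hence $\sum_{t=s_i}^\zeta(M_t-1)>\log2>\frac12$.

The round accepts at most $k(\zeta)$ such positions, and $k(\cdot)$ is nonincreasing. The intervals $[s_i,s_{i+1})$ are disjoint. By (4.6), the expected total number of such positions is at most $2F$.

Every output position belongs to one of the following classes.

| Class | Expected size at most |
|---|---|
| Corrections | $\mathbb EN$ |
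| Accepted by a fresh round | $F$ |
| Accepted by a stale round after its $\zeta$ | $2F$ |
| Accepted with $w\le\frac12$ | $T/2$ |
| Types 1 and 2 | $52(\varepsilon/h)\,\mathbb EN$ |

Thus $T/2\le(1+52\varepsilon/h)\,\mathbb EN+3F$. Now (4.5) and $h\le\varepsilon$ prove (b). ∎

When $h\asymp\varepsilon^2$, Theorems 3.1 and 4.1 place LP and SD within constant factors of each other in expected rejections. No choice of block size changes this.

### 4.2 Linear against quadratic temperature sensitivity

We compare LP with ordinary *block verification* (BV) [4, Algorithm 2]. BV keeps a drafted prefix $y$ with conditional probability $L(y)/L^*(y)$. After accepting exactly $y$, it draws its correction from a law proportional to $(q_nL(y)/L^*(y)-p_n)_+$. It then restarts with the unmodified target. BV is exact [4, Theorem 1].

**Proposition 4.3 (Cost of BV).** *(a) For an $\varepsilon$-close pair and $K\le T$,*
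$$\mathbb EC^{\rm BV}\lesssim T(1/K+\varepsilon^2),\qquad\mathbb EN^{\rm BV}\lesssim T(\varepsilon/\sqrt K+\varepsilon^2).$$
*(b) If $Q\ll P$ and $K\ge T$, then $\mathbb EN^{\rm BV}\le\mathbb E_Q\log L_T^*$.*

*Proof.* (a) In every round, for $j$ at most the window length, (2.5) gives
$$\mathbb P(A<j)=\mathbb E_Q[1-1/L_j^*]\le j\varepsilon^2/8+\varepsilon\sqrt j.$$
Take $j=\max\{1,\min\{K,\lfloor1/(9\varepsilon^2)\rfloor\}\}$. With probability at least $\frac12$, a round commits at least $j$ tokens or finishes the output. So $\mathbb EC\le2\lceil T/j\rceil$. Each round rejects with probability at most $\min\{1,2\varepsilon\sqrt K\}$, which gives the second bound.

(b) The first round accepts exactly $y$ and corrects to $v$ with probability
$$\big(Q(yv)/L^*(y)-P(yv)\big)_+=Q(yv)\big(1/L^*(y)-1/L^*(yv)\big).$$
Given the output, its rejection hazard at $n$ is thus $1-L^*_{n-1}/L^*_n$. A rejection occurs only at a record of $L$, so restarting there leaves all later hazards unchanged. Their sum is at most $\log L^*_T$. ∎

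**Corollary 4.4 (Temperature laws).** *Suppose that, at every prefix, $\log q_n$ has range at most $\Lambda$ on its support and $q_n$-variance at least $\sigma^2>0$. Let $p_n\propto q_n^\tau$ on that support, with $0<\Lambda|\tau-1|\le1$. For all $K\le T$,*
$$\frac{\sigma^2}\Lambda|\tau-1|\ \lesssim\ \frac{\mathbb EN^{\rm LP}}T\ \le\ \frac\Lambda2|\tau-1|,\qquad\frac{\mathbb EN^{\rm BV}}T\lesssim\frac{\Lambda|\tau-1|}{\sqrt K}+\Lambda^2(\tau-1)^2.$$

*Proof.* Up to an additive constant, $\log r_n=(1-\tau)\log q_n$. The pair is therefore $\varepsilon$-close with $\varepsilon=\Lambda|\tau-1|$, and
$$2h_n=\mathbb E_{q_n}(r_n^{-1/2}-1)^2\ge\tfrac14e^{-\varepsilon}\,\mathbb E_{q_n}\log^2r_n\ge\tfrac1{4e}(\tau-1)^2\sigma^2.$$
Pinsker's inequality gives $\mathrm{TV}(p_n,q_n)\le\varepsilon/4$. Apply Theorems 3.1 and 4.1 and Proposition 4.3. ∎

The linear rejection law of [1, Theorem 4.1] can thus be improved to a quadratic one once $K$ is of order $(\tau-1)^{-2}$. The verifier recommended in [1] achieves no improvement in order, on any target in this class.

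**Remark 4.5 (Bonus tokens).** Implementations often append one target token after a fully accepted block. The bound $\mathbb EN^{\rm LP}\le2\sum_n\mathbb E\,\mathrm{TV}(p_n,q_n)$ still holds, since a bonus position is a state with $\mu=q_n$ and $\beta=0$. Theorem 4.1 also still holds. Full acceptances are no more numerous than fresh rounds, so bonus positions add at most $F$ in Step 7. Since $k(t)\le1+k(t+1)$, the right side of (4.6) at most doubles.

## 5 Blockwise verification: rigidity, worst-case loss, and one optimal round

### 5.1 An exact law for all order-optimal decoders

Maximal couplings need not be unique, so one might hope that another choice avoids the loss. The following temperature pair rules this out.

Fix $m\ge3$ and $0<\lambda<\log(m-1)$, and put $\alpha=e^\lambda/(1+e^\lambda)$. At every prefix, use
$$q=\Big(\alpha,\frac{1-\alpha}{m-1},\dots,\frac{1-\alpha}{m-1}\Big),\qquad p=\Big(1-\alpha,\frac\alpha{m-1},\dots,\frac\alpha{m-1}\Big). \tag{5.1}$$
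Then $p\propto q^\tau$ with $\tau=\frac{\log(m-1)-\lambda}{\log(m-1)+\lambda}$, and $\mathbb EN^{\rm SD}=T\tanh(\lambda/2)$. The likelihood ratio is $e^{\lambda S_n}$, where $S_0=0$ and $S$ steps by $+1$ on the first token and by $-1$ on the others.

**Theorem 5.1 (Rigidity).** *Let $K\ge T$. For the pair (5.1), every exact decoder whose rounds are all order-optimal satisfies*
$$\mathbb P(N>k\mid X_{1:T})=\big(1-e^{\lambda(k-S_T)}\big)_+,\qquad k\ge0.$$
*Consequently,*
$$\mathbb EN=\tanh(\lambda/2)\sum_{n=0}^{T-1}Q(S_n\ge0)\ \ge\ \max\Big\{\tfrac12\mathbb EN^{\rm SD},\ \mathbb EN^{\rm SD}-\frac1{e^\lambda-1}\Big\}.$$

*Proof.* **Step 1 (The targets are forced).** The first round has $\ell(n)=e^{\lambda S_n}$. We show by induction that if the $k$th rejection occurs at position $s$, then $S_s=k$ and the next target has likelihood ratio
$$\ell(n)=\frac{e^{\lambda S_n}-e^{\lambda(k-1)}}{e^{\lambda k}-e^{\lambda(k-1)}}\ \mathbf 1\{S_t\ge k\text{ for }s\le t\le n\}. \tag{5.2}$$

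Consider the round following $k\ge0$ rejections. Equality in (2.1) forces its acceptance mass to be $\min\{1,\ell\}P$ on every string. This has two consequences.

First, the probability of accepting exactly $y$ and then rejecting is
$$P(y)\big(\min\{1,\ell(y)\}-\mathbb E_{v\sim p}\min\{1,\ell(yv)\}\big).$$
It vanishes unless $y$ ends at height $k$. At any other height, the possible values of $\ell(yv)$ are all at least $1$ or all at most $1$.

Second, the probability that the output begins with $y$ and has already been corrected is $(\ell(y)-1)_+P(y)$. So the output stays strictly above $k$ from the correction onward.

The correction must therefore immediately follow the last visit of the output to height $k$. In particular, its position is determined by the output. Conditional on the new transcript, the remaining output has $P$-density proportional to $\ell(T)-1$, hence to $e^{\lambda S_T}-e^{\lambda k}$, on paths that stay above $k$. The process $e^{\lambda S_n}-e^{\lambda k}$, stopped at height $k$, is a $P$-martingale. This gives (5.2) for $k+1$.

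**Step 2 (The law of $N$).** Given the output and the first $k$ rejections, another occurs with probability $(1-1/\ell(T))_+$. By (5.2), these probabilities telescope to the stated formula.

Equivalently, $N$ has the law of $(S_T-G)_+$, where $G$ is an independent integer variable with $\mathbb P(G\ge j)=e^{-\lambda j}$ for $j\ge0$. So $\mathbb EN\ge\mathbb ES_T-1/(e^\lambda-1)$, and $\mathbb ES_T=\mathbb EN^{\rm SD}$.

Finally, put $f(z)=\mathbb E(z-G)_+=\sum_{j=1}^z(1-e^{-\lambda j})$, which is zero for $z\le0$. Under $Q$, the drift of $f(S)$ is zero at negative heights. At $z\ge0$ it is
$$\alpha(1-e^{-\lambda(z+1)})-(1-\alpha)(1-e^{-\lambda z})=2\alpha-1=\tanh(\lambda/2).$$
Summing gives the formula for the mean, and $Q(S_n\ge0)\ge\frac12$ completes the proof. ∎

On this pair, order-optimal verification with unlimited lookahead saves at most $1/(e^\lambda-1)$ expected rejections over SD in total, however long the generation.

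### 5.2 The worst-case loss in target calls

**Lemma 5.2 (Growth per call).** *Consider any decoder. Let $g_n$ be a $[0,2]$-valued function of the next token with $\mathbb E_{p_n}g_n=1$. It may depend on the prefix and on the initial transcript of the round that commits position $n$. Then*
$$\mathbb E\log\max_{0\le n\le T}\prod_{t\le n}g_t(X_t)\le2\,\mathbb EC.$$

*Proof.* Along the draft of a round, the product of the $g_t$ is a nonnegative martingale started at $1$. Its maximum $\Gamma$ satisfies $\mathbb P(\Gamma>x)\le1/x$ given the past, by Ville's inequality. Hence $\mathbb E\log\Gamma\le1$. The correction contributes a factor of at most $2$. The maximum in the statement is thus at most the product of $2\Gamma$ over the rounds, and $1+\log2<2$. ∎

**Corollary 5.3 (Square-root loss).** *For block size $K$, the supremum of $\mathbb EC^{\rm LP}/\mathbb EC$ over model pairs, horizons and exact competing decoders is of order $\sqrt K$. The lower bound holds for temperature-scaled proposals on three tokens, and for every decoder with order-optimal rounds in place of LP.*

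*Proof.* Take (5.1) with $m=3$, $T=K$ and $\lambda=1/(2\sqrt K)$. This pair is $K^{-1/2}$-close. BV makes $O(1)$ expected calls by Proposition 4.3, while Theorem 5.1 gives $\mathbb EN\gtrsim\sqrt K$ for order-optimal decoders.

For the upper bound, put $d_n=\mathrm{TV}(p_n,q_n)$, $B_n=\{q_n>p_n\}$ and
$$g_n=1+\tfrac12d_n\big(\mathbf 1_{B_n}-p_n(B_n)\big).$$
Since $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$, we have $\mathbb E_{q_n}\log g_n\ge d_n^2/4$. By Lemma 5.2, every exact decoder satisfies $\sum_n\mathbb Ed_n^2\le8\,\mathbb EC$. Theorem 3.1, Cauchy–Schwarz and $T\le KC$ now give
$$\mathbb EC^{\rm LP}\le\lceil T/K\rceil+2\sqrt{8T\,\mathbb EC}\le(1+6\sqrt K)\,\mathbb EC.\qquad∎$$

### 5.3 The cost of one nearly optimal round

Call the first round *$\eta$-optimal* if
$$\mathbb P(A\ge j)\ge1-\mathrm{TV}(P^{(j)},Q^{(j)})-\eta\qquad\text{for all }j\le K.$$
The next theorem places no restriction on later rounds.

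**Theorem 5.4 (Logarithmic price of one round).** *Let $T=K$, let the pair be $K^{-1/2}$-close, and put $\Delta=\mathrm{TV}(P,Q)$. For $\eta\in[0,1]$, the infimum over exact decoders with an $\eta$-optimal first round satisfies*
$$\inf\mathbb EC\ \asymp\ 1+\Delta\log\min\{K,1/\eta\}.$$

*Proof.* Put $\varepsilon=K^{-1/2}$ and $H=\min\{K,1/\eta\}$. Let $Y$ be the first draft and let $\xi=A+1$. On $\{\xi\le K\}$, $\xi$ is the position of the first correction.

**Step 1 (The two paths separate at likelihood ratio one).** Let $a$ be the acceptance mass of the first round. For every $j$,
$$\mathbb P(\xi\le j,\ L_j(X)\le1)+\mathbb P(\xi\le j,\ L_j(Y)>1)=\sum_{|y|=j}\big(\min\{P(y),Q(y)\}-a(y)\big)\le\eta.$$
Set $J=\lfloor\sqrt H\rfloor$ and $\omega=3J^{-1/4}$. For the lower bound we may assume $\omega\le\frac12$, since otherwise $H$ is bounded and $C\ge1$ suffices.

Divide $[0,K]$ into $J$ integer intervals of length at most $2K/J$. Except with probability $J\eta\le1/J$, every endpoint $j\ge\xi$ satisfies $L_j(Y)\le1<L_j(X)$.

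We have $X\sim Q$ and $Y\sim P$. Within one interval, the drift of either log-likelihood ratio is at most $1/(4J)$ in absolute value. By the maximal Azuma–Hoeffding inequality, its martingale part moves by more than $J^{-1/4}$ with probability at most $2e^{-\sqrt J}$. So, except with probability $4Je^{-\sqrt J}$, both log-likelihood ratios oscillate by at most $\omega$ on every interval.

The two paths agree through $\xi-1$, and some interval contains both $\xi-1$ and $\xi$. Outside an event of probability $O(1/J)$, the inequality $\xi\le K$ therefore implies
$$L_\xi(X)\le e^{2\omega},\qquad L_n(X)\ge1-\omega\quad(\xi\le n\le K). \tag{5.3}$$
Moreover, since $a\le P$,
$$\mathbb P\big(\xi\le K,\ L_K(X)\ge1+\Delta/2\big)\ge\mathbb E_P[L_K-1;\ L_K\ge1+\Delta/2]\ge\Delta/2. \tag{5.4}$$

**Step 2 (Leaving the boundary takes many calls).** Put $W_n=L_n-1+2\omega$. After the first round, use $g_n=W_n/W_{n-1}$ as long as $L_t\ge1-\omega$ for all $\xi\le t<n$. In all other cases use $g_n=1$.

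If $L\ge1-\omega$, then $W\ge\omega L$. Hence $|g_n-1|\le2\varepsilon/\omega\le1$. Also $\mathbb E_{p_n}g_n=1$, so Lemma 5.2 applies.

When (5.3) and the event in (5.4) both hold, $W_\xi\le6\omega$ and $W_K\ge\Delta/2$. Thus
$$2\,\mathbb EC\ge\Big(\frac\Delta2-O(1/J)\Big)\log_+\frac{\Delta J^{1/4}}{36}\ge\frac\Delta8\log J-O(1).$$
Together with $C\ge1$, this proves the lower bound.

**Step 3 (A matching decoder).** In the first round, apply Lemma 2.1 with
$$a(y)=\min\{P(y),(1-\eta)Q(y)\}\qquad(y\ne\emptyset).$$
Since $a\ge(1-\eta)\min\{P,Q\}$, this round is $\eta$-optimal and $\mathbb P(\xi\le K)\le\Delta+\eta$. After a rejection, generate the residual target $R'$ by BV. The resulting decoder is exact.

Along the output, put $\beta_n=b(X_{1:n})/P(X_{1:n})$, so that $\eta L_n\le\beta_n\le L_n$ for $n\ge1$. Since $\sum_vb(yv)\ge b(y)$, the one-step likelihood ratio of $R'$ is at most $\beta_n/\beta_{n-1}$. The running maximum of its path likelihood ratio is therefore at most $L_K^*/\beta_\xi$. Proposition 4.3(b) gives
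$$\mathbb EC\le2+\mathbb E\big[\log(L_K^*/\beta_\xi);\ \xi\le K\big].$$

By (2.5), $\mathbb E\max_n|\log L_n|=O(1)$. If $H=1/\eta$, use $\beta_\xi\ge\eta L_\xi$. If $H=K$, use instead
$$\mathbb P(\xi\le K,\ \beta_\xi\le x)\le\sum_{n\le K}\mathbb E_P[\beta_n;\ \beta_n\le x]\le Kx,$$
which implies $\mathbb E[\log_+(1/(K\beta_\xi));\ \xi\le K]\le1$. In both cases,
$$\mathbb EC\le(\Delta+\eta)\log H+O(1)\le\Delta\log H+O(1).\qquad∎$$

For the pair used in Corollary 5.3 we have $h\asymp1/K$, so $\Delta\asymp1$ by Lemma 4.2. This single temperature pair exhibits every regime.

| Requirement on the exact decoder | Least expected number of calls |
|---|---|
| None | $\Theta(1)$ |
| First round $\eta$-optimal, $1/K\le\eta\le1/2$ | $\Theta(\log(1/\eta))$ |
| First round order-optimal | $\Theta(\log K)$ |
| Every round order-optimal | $\Theta(\sqrt K)$ |

## 6 Applications and design guidelines

- **Evaluate verifiers over complete generations.** Acceptance measured from an unmodified target samples only fresh rounds. In Corollary 5.3, this ranks LP above a decoder that makes a factor of order $\sqrt K$ fewer calls.
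- **Use BV for accurate drafters and long blocks.** Under the hypotheses of Corollary 4.4, a larger block improves the order of the BV rejection rate and leaves that of LP unchanged.
- **Leave slack when the first round matters most.** In the setting of Theorem 5.4, giving up $\eta$ in each acceptance probability keeps the cost at $O(1+\log(1/\eta))$ calls, independently of $K$.

## 7 Related Work

**Token-level decoding.** SD is due to Leviathan et al. [2] and Chen et al. [3]. Yin et al. [6] computed its expected rejections and proved token-level optimality in the mean. The stochastic-order viewpoint and the temperature expansion that motivate our question come from [1]. Our results are consistent with its Theorem 5.1, which concerns one round, but they overturn the accompanying recommendation of LP.

**Block verification.** The closest work is Sun et al. [4]. They introduced both BV and the greedy verifier, and proved BV optimal among verifiers that restart from the unmodified target. They also pointed out that greedy verification affects later rounds, and found it slower than BV in experiments. Thomas et al. [8] showed that off-path information does not improve on BV within a single-path round that preserves the target. Neither optimality theorem covers decoders that carry a modified target between rounds.

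Lin et al. [7] extended greedy verification to several drafts, with a one-round guarantee. Their Table 3 reports single-draft greedy block efficiency within about 3% of SD at block sizes 12 to 24. This is qualitatively consistent with Theorem 4.1, although their models need not satisfy our hypotheses.

**Local and global objectives.** Zhao and Cai [9] showed that a restricted *drafter* chosen to maximize acceptance in each round can lose a factor exceeding $1+1/(3K+9)$. We fix the drafter and vary the verifier. They also analyze round boundaries conditionally on the output, a viewpoint we use in (2.2).

**Couplings and path decompositions.** Völlering [5] constructed couplings that attain (2.1) for all $j$ and showed that their agreement masses are unique. Theorem 5.1 iterates that uniqueness. The conditioned walks and last-passage times in its proof are discrete analogues of those in Pitman's $2M-X$ theorem [10].

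## 8 Conclusion

An order-optimal round leaves behind a target that is harder to draft. For uniformly close, nondegenerate pairs, this keeps LP at the token-level order of rejections for every block size. In the worst case, LP doubles the rejections of SD and loses a factor of order $\sqrt K$ in calls against the best exact decoder. In the setting of Theorem 5.4, even one nearly optimal round has a logarithmic price. We have not determined the leading constant of the LP temperature law for general targets, or whether the same obstruction holds with several drafts per round.
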